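# Selective Attention and the Speed of Learning: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

How quickly does someone who records only what seems relevant come to notice a variable that matters? Schwartzstein (2014) answers this question for an agent who forecasts a binary outcome from two finite variables. When the cost of attention has a continuous positive density and the agent starts out unsure, the probability of inattention decays exponentially, with a relative entropy as its exponent. I give a short proof whose only limit theorem is the strong law of large numbers. One inequality removes the unattended periods from the agent's Bayes factor, which makes stochastic approximation and general Bayes factor asymptotics unnecessary. The rate holds on the logarithmic scale, where the original argument also works. I show that the literal published wording, which requires a ratio to converge, is false, and I prove an expansion that replaces it. I also reprove the four propositions on a fixed cost of attention, apart from two degenerate cases. (JEL: C11, D83)

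## 1. Introduction

Doubt about whether something matters can keep us from collecting the evidence that would settle the question. A gardener who thinks soil acidity is irrelevant seldom writes it down, and a notebook with few such entries does little to change his mind. If he jots it down on the occasional idle day, will that be enough? And how fast will his doubt fade?

Schwartzstein (2014) studies an agent who predicts $y$ from $x$ and $z$, always records $x$, and records $z$ only when his belief in its importance exceeds the current cost of attention. The main result on fluctuating costs, his Proposition 5, says that the probability of overlooking $z$ vanishes exponentially. The exponent $d$ measures how much better $y$ is explained by $(x,z)$ than by $x$ alone. His proof uses stochastic approximation to compare the agent with a fully attentive Bayesian, and then applies a theorem of Walker (2004) to that Bayesian.

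In this paper, I give a proof that needs neither step. The obstacle is that attended periods might be very sparse. Approximating the agent's likelihoods leaves errors that grow with calendar time, and these could swamp a sparse sample. I avoid the approximation by bounding the evidence against $z$ with a quantity that depends *only on the attended observations*. The agent's belief in $z$ therefore stays away from zero. It follows that he attends infinitely often, that his belief tends to one, and that he attends in a fraction of periods tending to one. The rate can then be read from empirical frequencies.

Section 2 describes the model and the bound. Section 3 uses the bound to recover the results for a fixed cost of attention. Section 4 presents the main result, where the exponent is obtained without the original side condition on $x$. That section also makes a correction. The original argument concerns the limit of $t^{-1}$ times a logarithm, but the original statement asserts that a ratio converges. I prove the first and disprove the second. Section 5 discusses related work, and Section 6 concludes.

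Appendix A contains the entire proof of the main result. Appendix B proves the other propositions and is not needed for Appendix A. Propositions 1–5 are numbered as in Schwartzstein (2014).

## 2. Model

### 2.1. Setup

The model is Schwartzstein's. The observations $(y_t,x_t,z_t)$, $t=1,2,\dots$, are independent draws from a distribution $p$ on $\{0,1\}\times X\times Z$. The sets $X$ and $Z$ are finite, and each pair $(x,z)$ has positive probability. The success probabilities $p(1|x,z)$ may take any values in $[0,1]$. Call $z$ *important* if $p(1|x,z)$ varies with $z$ for some $x$, and define the importance of $x$ symmetrically. Two assumptions hold throughout.

**ASSUMPTION 1.** The variable $z$ is important.

**ASSUMPTION 2.** The probability $p(1|x)$ is not constant in $x$.

Write $H(y|v)=-E[\log p(y|v)]$ for conditional entropy. The relative entropy between distinct distributions is positive, so the assumptions give

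$$
H(y)>H(y|x),\qquad d:=H(y|x)-H(y|x,z)=E\left[\log\frac{p(y|x,z)}{p(y|x)}\right]>0. \tag{1}
$$

Likewise $H(y|z)\ge H(y|x,z)$, with strict inequality exactly when $x$ is important.

### 2.2. Selective Attention

*Encoding.* Attention costs $b_t\in[0,1]$ are i.i.d. and independent of the observations. The agent enters period $t$ assigning probability $\hat\pi_Z^t$ to $z$ being important. If $\hat\pi_Z^t>b_t$, he *encodes* $z$ and records $\hat z_t=z_t$. Otherwise he records $\hat z_t=\varnothing$. He always records $y_t$ and $x_t$.

*Prior.* The agent considers four models, $M_0$, $M_x$, $M_{\hat z}$ and $M_{x\hat z}$. Model $M_v$ has one success probability for each value of $v$, where $v=0$ denotes a constant. He is naive, in that $\varnothing$ counts as one more value of $\hat z$. Within each model, the success probabilities are independent with a common density $\psi$ that is continuous and positive on $[0,1]$. His prior includes $x$ with probability $\pi_X\in(0,1]$ and, independently, includes $\hat z$ with probability $\pi_Z\in(0,1]$.

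*Beliefs and Forecasts.* For a sample $A$ of $n$ observations, $s$ of which have $y=1$, let

$$
m(A)=\int_0^1\theta^s(1-\theta)^{n-s}\psi(\theta)\,d\theta,\qquad m^*(A)=\max_{0\le\theta\le1}\theta^s(1-\theta)^{n-s}.
$$

Both equal 1 for the empty sample. Split $A$ into cells according to the value of a variable $v$. Let $L_v(A)$ be the product of $m$ over these cells, and $L_v^*(A)$ the product of $m^*$. Write $L_v^t$ for $L_v$ evaluated on periods $1,\dots,t-1$.

By Bayes' rule, the posterior weight on $M_v$ is proportional to its prior weight times $L_v^t$. The probabilities of the covariates and of the encoding decisions are common to all four models and cancel. Hence

$$
\hat\pi_Z^t=\frac1{1+\kappa B_t},\qquad \kappa=\frac{1-\pi_Z}{\pi_Z},\qquad 
B_t=\frac{\pi_XL_x^t+(1-\pi_X)L_0^t}{\pi_XL_{x\hat z}^t+(1-\pi_X)L_{\hat z}^t}. \tag{2}
$$

Thus $B_t$ is the Bayes factor against $z$. Let $\rho_t=L_x^t/L_{x\hat z}^t$ be the Bayes factor between the two models that include $x$, and let $\hat\pi_X^t$ be their total posterior weight. The agent's forecast at $(x,z)$ is his posterior mean of the success probability at $(x,\hat z)$, with $\hat z$ determined by the current encoding decision.

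### 2.3. A Bound on the Evidence Against $z$

Divide the observations before period $t$ into the encoded ones, $E_t$, and the unencoded ones, $U_t$. The central inequality of the paper is

$$
\rho_t\;\le\;\frac{L_x^*(E_t)\,L_x(U_t)}{L_{xz}(E_t)\,L_x(U_t)}\;=\;\frac{L_x^*(E_t)}{L_{xz}(E_t)}. \tag{3}
$$

The two models treat the unencoded data identically. Those data can help $M_x$ to choose its parameters, but no choice fits the encoded data better than the best choice in hindsight. Even that choice loses to $M_{x\hat z}$ by about $d$ per encoded observation. This gives the following lemma.

**LEMMA 1.** *For any distribution of attention costs, almost surely:*

1. $\sup_t B_t<\infty$;
2. *if the agent encodes $z$ infinitely often, then $B_t\to0$.*

### 2.4. Discussion of Assumptions

The statements below set aside three degenerate cases that the original statements leave implicit. If $\pi_Z=1$, then $\hat\pi_Z^t\equiv1$ and there is no rate of convergence to find. If $\pi_X=1$ while $x$ is unimportant, the true model has prior probability zero and cannot be learned. If $b_t\equiv1$ and $\pi_Z=1$, the agent is certain that $z$ matters although he never encodes it. The first case concerns Section 4, and the other two concern only Proposition 4.

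## 3. Discrete Attention

Throughout this section, $b_t\equiv b$ for a constant $b\in[0,1]$. The standard Bayesian corresponds to $b=0$.

### 3.1. Long-Run Attention

**DEFINITION 1.** The agent *settles on encoding* $z$ if he encodes it in all but finitely many periods. He *settles on not encoding* $z$ if he encodes it in only finitely many.

**PROPOSITION 1.** *With a constant cost, the agent almost surely settles one way or the other.*

**PROPOSITION 2.** *Let the cost be a constant $b\in(0,1)$, and hold the other primitives fixed.*

1. *The probability of settling on encoding $z$ tends to 1 as $\pi_Z\to1$, and also as $b\to0$.*
2. *If $\pi_Z<b$, the agent never encodes $z$.*

Both results rest on Lemma 1. An agent who keeps returning to $z$ becomes convinced of it. An agent whose initial conviction is strong enough can absorb all the adverse evidence he will ever see, because that evidence is bounded.

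### 3.2. Long-Run Forecasts and Beliefs

**PROPOSITION 3.** *With a constant cost, almost surely, the forecast at each $(x,z)$ converges to $p(1|x,z)$ if the agent settles on encoding $z$, and to $p(1|x)$ if he settles on not encoding it.*

The *true model* is $M_{x\hat z}$ if $x$ is important and $M_{\hat z}$ otherwise. The agent *learns* it if its posterior weight tends to 1.

**PROPOSITION 4.** *With a constant cost, almost surely:*

1. *If the agent settles on encoding $z$ and the true model has positive prior probability, he learns it.*
2. *If he settles on not encoding $z$, then $\hat\pi_X^t\to1$ and eventually $\hat\pi_Z^t\le b$. Outside the case $b=\pi_Z=1$, he does not learn the true model.*

## 4. Continuous Attention

The *continuous attention assumptions* require the distribution function $F$ of $b_t$ to have a density $f$ that is continuous and positive on $[0,1]$. Given the past, the agent then encodes $z$ in period $t$ with probability $\eta_t=F(\hat\pi_Z^t)$. The main result is the following.

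**PROPOSITION 5.** *Suppose that the continuous attention assumptions hold and $\pi_Z<1$. Then, almost surely, $\eta_t\to1$ and*

$$
\lim_{t\to\infty}\frac1t\log(1-\eta_t)=\lim_{t\to\infty}\frac1t\log\rho_t=-d. \tag{4}
$$

*If in addition $\pi_X=1$ or $x$ is important, then $(1-\eta_t)/\rho_t\to\kappa f(1)$ almost surely.*

The proof applies the two parts of Lemma 1 in turn. The first part makes the agent attend in a positive fraction of periods, and the second raises that fraction to one. His records then have the same limiting frequencies as the complete data, so the likelihood of each model decays at the corresponding conditional entropy.

Schwartzstein assumes that $\pi_X=1$ or that $x$ is important. He ties $1-\eta_t$ to $\rho_t$ and then establishes the second limit in (4), which is his equation (7). Proposition 5 contains both steps. His Definition 3, however, calls $V(t)$ a rate of convergence only when $(1-\eta_t)/V(t)$ tends almost surely to a positive finite constant. That does not follow from (4). The next result shows that it fails, and identifies what holds instead. Let

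$$
\lambda_k=\log\frac{p(y_k|x_k,z_k)}{p(y_k|x_k)}.
$$

These variables are bounded and i.i.d. with mean $d$.

**PROPOSITION 6.** *Suppose that the continuous attention assumptions hold and $\pi_Z<1$. Then, almost surely, the agent settles on encoding $z$,*

$$
\log(1-\eta_t)=-\sum_{k<t}\lambda_k+O(\log t), \tag{5}
$$

*and*

$$
\liminf_{t\to\infty}e^{dt}(1-\eta_t)=0,\qquad\limsup_{t\to\infty}e^{dt}(1-\eta_t)=\infty .
$$

*There is no deterministic $V$ for which $(1-\eta_t)/V(t)$ converges almost surely to a positive finite constant.*

The accumulated evidence is a random walk with drift $d$. Its fluctuations vanish after division by $t$, but they do not vanish from a ratio. The rate must therefore be understood as in (4). The economic conclusion that a larger $d$ means faster learning is unaffected.

## 5. Relationship to Existing Literature and Alternative Approaches

The model and the substance of Propositions 1–5 are due to Schwartzstein (2014). So are the reduction from attention to a Bayes factor, the principle that infinitely many encodings reveal the importance of $z$, and the outlines I follow for Propositions 1 and 2. His is the only earlier proof of the rate that I know. My comparison relies on the account in Section 4 of his article, as I have not seen its online appendices. What I add is inequality (3), the short route from it to the rate, and Proposition 6.

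Exponential rates for Bayes factors are known in much greater generality. Walker (2004) treats independent data, and Chatterjee, Maitra, and Bhattacharya (2017) treat dependent data. For data that depend on the learner's own choices, Esponda, Pouzo, and Yamamoto (2021) describe beliefs through relative entropies weighted by action frequencies, which they study by stochastic approximation. Such a comparison does not by itself settle the present problem, because $M_x$ and $M_{x\hat z}$ tie when the frequency of encoding is zero. Inequality (3) is what rules out that outcome.

The other ingredients are familiar. Comparing an alternative with the maximized likelihood of the null is classical, and is central to the tests of Wasserman, Ramdas, and Balakrishnan (2020). Here it serves to cancel the unencoded data. Lemma A.1 combines the entropy formula for a maximized likelihood (Cover and Thomas 2006) with a shrinking argument that Blum and Kalai (1999) use for universal portfolios. Drawing observations from separate stacks is standard in bandit theory (Lattimore and Szepesvári 2020). Lemma B.1 is a Bernoulli version of posterior consistency (Diaconis and Freedman 1990) and of the dimension penalty of Schwarz (1978).

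## 6. Conclusion

In this model, inattention can deprive the agent of evidence that a variable matters, but it cannot build an unbounded case against the variable. With a fixed cost of attention, the lack of evidence may be permanent. Under the continuous attention assumptions, bounded doubt is enough to keep the agent looking, and the law of large numbers then determines how fast he learns.

## Appendix A: Proof of the Main Result

**LEMMA A.1.** *Let $v$ take finitely many values. Let $A_1,A_2,\dots$ be samples with $|A_j|\to\infty$ whose empirical distributions of $(y,v)$ converge to a distribution $Q$. Then $|A_j|^{-1}\log L_v^*(A_j)$ and $|A_j|^{-1}\log L_v(A_j)$ both converge to $-H_Q(y|v)$.*

*Proof.* In a cell with $s$ successes in $n>0$ observations, the likelihood is maximized at $\theta^*=s/n$. So $|A|^{-1}\log L_v^*(A)$ is minus the empirical conditional entropy of $y$ given $v$. Conditional entropy is continuous in the joint distribution, which gives the first limit.

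Fix $\varepsilon\in(0,1)$, and let $c_\varepsilon>0$ be the least $\psi$-mass of a subinterval of $[0,1]$ of length $\varepsilon$. On the interval $(1-\varepsilon)\theta^*+[0,\varepsilon]$ we have $\theta\ge(1-\varepsilon)\theta^*$ and $1-\theta\ge(1-\varepsilon)(1-\theta^*)$. Hence $c_\varepsilon(1-\varepsilon)^nm^*\le m\le m^*$ in each cell. If $v$ takes $J$ values, then

$$
c_\varepsilon^J(1-\varepsilon)^{|A|}L_v^*(A)\le L_v(A)\le L_v^*(A).
$$

Take logarithms, divide by $|A_j|$, and let $j\to\infty$ and then $\varepsilon\to0$. ∎

**Proof of Lemma 1.** For disjoint samples $A$ and $A'$, bounding the likelihood of $A$ by its maximum inside the integral gives $m(A\cup A')\le m^*(A)\,m(A')$. Applying this at each value of $x$ yields $L_x^t\le L_x^*(E_t)L_x(U_t)$. Since $\varnothing$ has its own cells, $L_{x\hat z}^t=L_{xz}(E_t)L_x(U_t)$. This proves (3).

We may generate the data from two independent infinite stacks of i.i.d. draws from $p$, both independent of the costs. In each period, take the next unused draw from the first stack if the agent encodes, and from the second if he does not. This leaves the law of the process unchanged. Indeed, fix the costs and any proposed observations $w_1,\dots,w_t$. These determine which stack is used in each period, since each decision precedes the draw. The proposed observations therefore occur exactly when $t$ specified distinct draws take specified values, which has probability $\prod_kp(w_k)$.

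Let $r_n$ be the value of $L_x^*/L_{xz}$ on the first $n$ draws of the first stack. Then (3) says that $\rho_t\le r_{|E_t|}$. By the strong law and Lemma A.1, almost surely,

$$
\frac1n\log r_n\to-d<0,\qquad \frac1t\log\frac{L_0^t}{L_x^t}\to H(y|x)-H(y)<0. \tag{A.1}
$$

The second limit and (2) give a finite random $K$ such that

$$
B_t\le K\rho_t\le Kr_{|E_t|}\quad\text{for all }t.
$$

By the first limit, $(r_n)_{n\ge0}$ tends to zero and so is bounded. Both claims follow. ∎

**Proof of Proposition 5.** By the strong law, almost surely, the fraction of periods with $b_k\le q$ tends to $F(q)$ for every rational $q$. If $q<\liminf_t\hat\pi_Z^t$, the agent encodes in all but finitely many of those periods. Since $F$ is continuous,

$$
\liminf_t\frac{|E_t|}{t}\ge F\Big(\liminf_t\hat\pi_Z^t\Big). \tag{A.2}
$$

By (2) and part 1 of Lemma 1, the right side is positive, so the agent encodes infinitely often. By part 2, $\hat\pi_Z^t\to1$. Thus $\eta_t\to1$, and (A.2) now gives $|E_t|/t\to1$.

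The empirical distribution of $(y,x,\hat z)$ therefore has the same limit $p$ as that of $(y,x,z)$. By Lemma A.1,

$$
-\frac1t\big(\log L_0^t,\ \log L_x^t,\ \log L_{\hat z}^t,\ \log L_{x\hat z}^t\big)\to\big(H(y),\ H(y|x),\ H(y|z),\ H(y|x,z)\big). \tag{A.3}
$$

Recall that $H(y)>H(y|x)$, that $H(y|z)\ge H(y|x,z)$, and that $\pi_X>0$. So the numerator of $B_t$ decays with exponent $H(y|x)$ and the denominator with exponent $H(y|x,z)$. Hence $t^{-1}\log B_t$ and $t^{-1}\log\rho_t$ both tend to $-d$. Because $f$ is continuous, $f(1)>0$ and $\kappa>0$,

$$
1-\eta_t\sim f(1)(1-\hat\pi_Z^t)\sim\kappa f(1)B_t, \tag{A.4}
$$

where $\sim$ means that the ratio tends to 1. This proves (4).

If $\pi_X=1$, then $B_t=\rho_t$. If $x$ is important, then $H(y|z)>H(y|x,z)$, and (A.3) gives $B_t\sim\rho_t$. In either case the last claim follows from (A.4). ∎

## Appendix B: Remaining Proofs

**Proof of Proposition 1.** Suppose the agent encodes infinitely often. Then $b<1$, and $\hat\pi_Z^t\to1$ by Lemma 1. So $\hat\pi_Z^t>b$ for all large $t$. ∎

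**Proof of Proposition 2.** Let $\bar B$ be $\sup_tB_t$ for an agent with cost 0, who always encodes. It depends on neither $\pi_Z$ nor $b$, and it is almost surely finite by Lemma 1. On the event $\kappa\bar B<1/b-1$, induction using (2) shows that an agent with cost $b$ facing the same data also encodes in every period. The probability of this event tends to 1 as $\pi_Z\to1$ or $b\to0$.

For part 2, as long as nothing has been encoded we have $L_{\hat z}^t=L_0^t$ and $L_{x\hat z}^t=L_x^t$. Thus $B_t=1$ and $\hat\pi_Z^t=\pi_Z<b$, so the agent again does not encode. ∎

The remaining proofs use the law of the iterated logarithm (Hartman and Wintner 1941). For i.i.d. variables with mean zero and variance $\sigma^2\in(0,\infty)$, it states that the $n$th partial sum divided by $\sqrt{2\sigma^2n\log\log n}$ almost surely has upper limit 1 and lower limit $-1$.

**LEMMA B.1.** *Let $A_n$ consist of the first $n$ terms of an i.i.d. Bernoulli$(q)$ sequence, and let $s=s_n$ count its successes. Put $a(q)=1/2$ for $0<q<1$, and $a(0)=a(1)=1$. Almost surely, the posterior mean of $\theta$ under the prior $\psi$ tends to $q$, and*

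$$
\log m(A_n)=\log\big(q^s(1-q)^{n-s}\big)-a(q)\log n+o(\log n).
$$

*Proof.* The density $\psi$ lies between two positive constants. So the posterior density is at most a constant times the Beta$(s+1,n-s+1)$ density, whose mean tends to $q$ and whose variance tends to 0. The posterior expectation of $(\theta-q)^2$ therefore tends to 0, which proves the first claim.

For the same reason, $m(A_n)$ is within constant factors of

$$
\int_0^1\theta^s(1-\theta)^{n-s}d\theta=\frac1{(n+1)\binom ns}.
$$

This proves the second claim for $q\in\{0,1\}$. For $0<q<1$, Stirling's formula shows that $\binom ns m^*(A_n)$ is of exact order $n^{-1/2}$. Hence $\log m(A_n)=\log m^*(A_n)-\frac12\log n+O(1)$. Finally, $\log u\le u-1$ and the law of the iterated logarithm give

$$
0\le\log\frac{m^*(A_n)}{q^s(1-q)^{n-s}}\le\frac{(s-nq)^2}{nq(1-q)}=O(\log\log n).\qquad∎
$$

Lemma B.1 applies to each cell defined by $x$, $z$ or $(x,z)$, in either stack and in the realized data. In each case the outcomes in the cell are i.i.d. Bernoulli, and their number grows linearly with the sample size.

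Suppose that the agent settles on encoding. Then $U_t$ is eventually a fixed finite sample, and $E_t$ consists of the first $t-O(1)$ draws of the first stack. Summing over cells gives, almost surely on this event,

$$
\log L_{\hat v}^t=\sum_{k<t}\log p(y_k|v_k)-a_v\log t+o(\log t)\qquad\text{for }v=x,\ z,\ (x,z). \tag{B.1}
$$

Here $\hat v$ is $v$ with $\hat z$ in place of $z$, and $a_v>0$ is the sum of $a(p(1|v))$ over the values of $v$. It follows that

$$
\frac{L_{\hat z}^t}{L_{x\hat z}^t}\to0\ \text{ if $x$ is important},\qquad
\frac{L_{\hat z}^t}{L_{x\hat z}^t}=t^{(|X|-1)a_z+o(1)}\to\infty\ \text{ otherwise}. \tag{B.2}
$$

The first case uses the strong law and $H(y|z)>H(y|x,z)$. In the second, $p(y|x,z)=p(y|z)$, so the sums in (B.1) cancel and $a_{xz}=|X|a_z$. Assumption 2 ensures that $|X|\ge2$.

**Proof of Propositions 3 and 4.** The forecast is the posterior-weighted average of the four models' forecasts, each of which lies in $[0,1]$.

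Suppose the agent settles on encoding. By Lemma 1, the total weight on $M_{\hat z}$ and $M_{x\hat z}$ tends to 1. Their posterior odds are $(1-\pi_X)/\pi_X$ times the ratio in (B.2), which proves part 1 of Proposition 4. By Lemma B.1, their forecasts tend to $p(1|z)$ and $p(1|x,z)$, respectively. If $x$ is unimportant, these limits agree. If $x$ is important, the weight on $M_{\hat z}$ vanishes. Either way, the forecast tends to $p(1|x,z)$.

Suppose instead that he settles on not encoding. Then the empirical distribution of $(y,x,\hat z)$ tends to the law of $(y,x,\varnothing)$. By Lemma A.1, $L_x^t$ and $L_{x\hat z}^t$ decay with exponent $H(y|x)$, while $L_0^t$ and $L_{\hat z}^t$ decay with the larger exponent $H(y)$. Hence $\hat\pi_X^t\to1$. By Lemma B.1, the forecasts of $M_x$ and $M_{x\hat z}$ both tend to $p(1|x)$, and so does the agent's.

In this second case, the encoding rule gives $\hat\pi_Z^t\le b$ eventually, which precludes learning the true model when $b<1$. When $b=1$, nothing is ever encoded and $\hat\pi_Z^t\equiv\pi_Z$, which precludes it when $\pi_Z<1$. ∎

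**Proof of Proposition 6.** The variables $F(b_t)$ are uniform on $[0,1]$. By the Borel–Cantelli lemma and (4), almost surely $F(b_t)<1-t^{-2}<\eta_t$ for all large $t$. So the agent settles on encoding, and (B.1) and (B.2) apply. Now

$$
\frac{B_t}{\rho_t}=\frac{\pi_X+(1-\pi_X)L_0^t/L_x^t}{\pi_X+(1-\pi_X)L_{\hat z}^t/L_{x\hat z}^t}.
$$

By (A.1), the numerator tends to $\pi_X$. By (B.2), the denominator eventually lies between $\pi_X$ and a power of $t$. With (A.4), this gives $\log(1-\eta_t)=\log\rho_t+O(\log t)$, and (5) follows from (B.1).

Next, $\lambda_k$ has positive variance. If it did not, then $p(y|x,z)=e^dp(y|x)$ whenever $p(y|x,z)>0$. No pair $(x,z)$ could allow both outcomes, since summing over $y$ would give $1=e^d$. Every positive $p(y|x,z)$ would then equal 1, so every positive $p(y|x)$ would equal $e^{-d}<1$. This forces $p(0|x)=p(1|x)=1/2$ for all $x$, contrary to Assumption 2.

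Put $S_t=\sum_{k<t}(\lambda_k-d)$. By (5),

$$
\log\big(e^{dt}(1-\eta_t)\big)=-S_t+O(\log t),
$$

and the law of the iterated logarithm gives the stated lower and upper limits. Finally, suppose that $(1-\eta_t)/V(t)$ converged almost surely to a positive finite constant for some deterministic $V$. Then $(S_t+dt+\log V(t))/\sqrt t\to0$ almost surely. But $S_t/\sqrt t$ has a nondegenerate normal limit by the central limit theorem, so no deterministic shift of it can tend to zero. ∎
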